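# Optimal warm starts for the contractive difference-of-convex algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The contractive difference-of-convex algorithm (cDCA) of He, Dong and Rassias solves each proximal subproblem by Picard iteration, from an initial point chosen by the user. We ask how much work this choice can save. Let the smooth convex part and the subtracted part of the objective have $L$- and $\ell$-Lipschitz gradients, let $\Delta$ be the initial gap, and let $\lambda\in[\ell,L]$ be the proximal parameter. Over a class of warm starts containing the multi-step inertial rules, the optimal worst-case number of Picard steps needed to reach an $\varepsilon$-critical point is
$$\Theta\big((\lambda+\min\{L,\,L^3\ell/\lambda^3\})\,\Delta/\varepsilon^2\big)$$
for small $\varepsilon$. An explicit warm start therefore lowers the usual factor $L$ to $L^{3/4}\ell^{1/4}$, and no rule in the class does better. The step size of cDCA, which minimizes its contraction coefficient, turns out to be suboptimal. Overestimating $L$ by any fixed factor in $(1,2]$ improves the optimal factor to $L^{2/3}\ell^{1/3}$, and this order is also sharp.

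## 1 Introduction

Many models in sparse recovery and statistical learning are difference-of-convex (DC) programs. We study the problem
$$\min_{x\in\mathbb R^n}F(x):=f(x)+g(x)-h(x),\tag{1.1}$$
where $f$ and $h$ are convex, $\nabla f$ is $L$-Lipschitz, $\nabla h$ is $\ell$-Lipschitz with $0<\ell\le L$, and $g$ is proper, convex and lower semi-continuous. Write $\mathcal P(L,\ell,\Delta)$ for the class of these problems, in all dimensions, together with a starting point satisfying $F(x^0)-\inf F\le\Delta$. The MCP, SCAD and logarithmic regularizers all have a smooth $h$ [12]. A point $x$ is *$\varepsilon$-critical* if $\partial F(x):=\nabla f(x)+\partial g(x)-\nabla h(x)$ contains a vector of norm at most $\varepsilon$.

The linearized proximal method of Sun et al. [11] takes $x^{k+1}$ to be the minimizer of
$$Q_k(x)=f(x)+g(x)-h(x^k)-\langle\nabla h(x^k),x-x^k\rangle+\frac\lambda2\|x-x^k\|^2.\tag{1.2}$$
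He, Dong and Rassias [5] write this minimizer as the fixed point of a contraction. Their algorithm cDCA iterates the contraction with step size $2/(2\lambda+L_f)$, where $L_f$ is a Lipschitz constant of $\nabla f$, until the last increment is small relative to $\|x^k-x^{k-1}\|$. They prove convergence for arbitrary initial points of the inner loop, recommend multi-step inertial ones, and tune $\lambda$ by experiment. A test based on the preceding step also appears in Yang et al. [13], with a rate for the outer iterations.

For (1.1), the proximal gradient method needs $O(L\Delta/\varepsilon^2)$ steps. Kong et al. [6] obtain the leading term $\sqrt{L\ell}\,\Delta/\varepsilon^2$ by using an accelerated inner solver, and Zhou and Gu [14] give a matching lower bound for linear-span methods. Extrapolated warm starts are used in Catalyst [7], where each inner loop is bounded separately. Machart et al. [8] optimize the balance between inner and outer iterations, and point out that their error model does not capture warm starts.

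These results leave the whole range between $L$ and $\sqrt{L\ell}$ open for the following question.

> Keep the subproblem, the Picard iteration and the relative test of cDCA. How small can the total number of Picard steps be made by choosing only the initial points, and which $\lambda$ is then best?

We answer it with matching upper and lower bounds for the warm starts of Definition 3.1. The table gives the factor that multiplies $\Delta/\varepsilon^2$.

| Initial point | Constant given to cDCA | Best $\lambda$ | Optimal factor |
|---|---|---|---|
| $x^k$ (cold start) | $L\le L_f\le 2L$ | any | $\Theta(L)$ |
| best warm start | $L_f=L$ | $L^{3/4}\ell^{1/4}$ | $\Theta(L^{3/4}\ell^{1/4})$ |
| best warm start | $L_f=(1+\omega)L$, $\omega\in(0,1]$ fixed | $L^{2/3}\ell^{1/3}$ | $\Theta(L^{2/3}\ell^{1/3})$ |

Thus a warm start alone gives a polynomial speed-up, although the proximal center stays at $x^k$ and the inner solver has no momentum. It cannot give full acceleration.

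Section 2 collects two lemmas. Section 3 describes the algorithm and the new warm start. Section 4 proves the upper and lower bounds, and Section 5 combines them. Section 6 lists some remaining questions.

## 2 Preliminaries

We write $s_\pm=\max\{\pm s,0\}$ and $\log_+=(\log)_+$. The projection onto a closed convex set $\Omega$ is $\Pi_\Omega$. The letters $c,C$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on the parameters $\sigma$ and $A$ of Section 3. We write $X\asymp Y$ if $cY\le X\le CY$.

The first lemma is standard; compare [1, Chapter 10].

**Lemma 2.1.** *Let $\varphi$ be proper, lower semi-continuous and $\lambda$-strongly convex, and let $Q=f+\varphi$. For $b>0$ put*
$$S_b(y)=\arg\min_z\Big\{\langle\nabla f(y),z\rangle+\frac b2\|z-y\|^2+\varphi(z)\Big\}.$$
*Then, for all $y$ and all $z\in\operatorname{dom}\varphi$:*

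(i) $Q(S_by)-Q(z)\le-b\langle S_by-y,y-z\rangle-(b-\frac L2)\|S_by-y\|^2-\frac\lambda2\|S_by-z\|^2$;

(ii) $\|S_by-y\|\le2\|S_{2b}y-y\|$.

*Proof.* Let $u=S_by-y$, so that $-\nabla f(y)-bu\in\partial\varphi(S_by)$. Add the strong convexity inequality for this subgradient to
$$f(S_by)\le f(z)+\langle\nabla f(y),S_by-z\rangle+\tfrac L2\|u\|^2.$$
This gives (i). With $\hat u=S_{2b}y-y$, monotonicity of $\partial\varphi$ gives $\langle2\hat u-u,u-\hat u\rangle\ge0$. Hence $\|u\|^2+2\|\hat u\|^2\le3\|u\|\|\hat u\|$, which implies (ii). ∎

The function $F+\frac\ell2\|\cdot\|^2$ is convex. Let $\beta\in(0,1]$ satisfy $\beta\lambda\ge4\ell$, and consider the Moreau envelope
$$M(x)=\min_p\Big\{F(p)+\frac{\beta\lambda}2\|p-x\|^2\Big\},$$
with minimizer $p(x)$. Define
$$s(x)=\beta(p(x)-x),\qquad \Gamma=F-M\ge0,\qquad\Psi(x)=\beta\Gamma(x)-\tfrac12\big(\lambda-\tfrac\ell\beta\big)\|s(x)\|^2.$$

**Lemma 2.2.** *Let $x,x'\in\operatorname{dom}g$, $d=x'-x$, $s=s(x)$ and $s'=s(x')$. Then $\Psi(x)\ge0$, and:*

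(i) $F(x')-F(x+s)\ge\Gamma(x')-\Gamma(x)+\Psi(x)-\lambda\langle s,d\rangle+(\lambda-\frac\ell\beta)\|s\|^2-\ell\|d\|^2$;

(ii) $\|s'\|^2+(\frac1\beta-1)\|s'-s\|^2\le\|s\|^2+\beta\|d-s\|^2+\frac{4\ell}\lambda\|d\|^2$.

*Proof.* The function minimized in $M(x)$ is $(\beta\lambda-\ell)$-strongly convex, which gives $\Psi(x)\ge0$. Let $p=p(x)$ and $p'=p(x')$. Since $-\lambda s\in\partial F(p)$,
$$F(p')\ge F(p)-\lambda\langle s,p'-p\rangle-\tfrac\ell2\|p'-p\|^2.\tag{2.1}$$
Adding the symmetric inequality gives $\lambda\langle s'-s,p'-p\rangle\le\ell\|p'-p\|^2$. Now $s'-s=\beta(p'-p-d)$. It follows first that $\|p'-p\|\le\frac43\|d\|$, and then that
$$\langle s'-s,d\rangle\le-\tfrac1\beta\|s'-s\|^2+\tfrac{2\ell}\lambda\|d\|^2.$$
Insert this and $2\langle s'-s,s-d\rangle\le\frac1\beta\|s'-s\|^2+\beta\|d-s\|^2$ into
$$\|s'\|^2-\|s\|^2=2\langle s'-s,d\rangle+2\langle s'-s,s-d\rangle+\|s'-s\|^2.$$
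This proves (ii).

Next, add $\frac{\beta\lambda}2\|p'-x'\|^2\ge\frac{\beta\lambda}2\|p-x\|^2+\lambda\langle s,p'-p-d\rangle$ to (2.1). We obtain
$$M(x')\ge M(x)-\lambda\langle s,d\rangle-\ell\|d\|^2.$$
Weak convexity also gives
$$F(x+s)\le(1-\beta)F(x)+\beta F(p)+\tfrac{\ell\beta}2\|p-x\|^2=F(x)-\Psi(x)-\big(\lambda-\tfrac\ell\beta\big)\|s\|^2.$$
The last two displays and $F=M+\Gamma$ give (i). ∎

## 3 The warm-started algorithm

### 3.1 Motivation

Throughout, $\lambda\in[\ell,L]$, $L_f\in[L,2L]$, $\sigma\in(0,1)$ and $\varepsilon^2\le\ell\Delta$. Set
$$a=\frac{L_f}2,\qquad\mu=\frac1{a+\lambda},\qquad q=a\mu=1-\mu\lambda,\qquad\delta=\frac{\sigma\lambda}a,\qquad t=\frac\varepsilon{2\lambda}.$$
These are the step size $\mu=2/(2\lambda+L_f)$ and the range $0<\delta<2\lambda/L_f$ of [5]. For $Q=Q_k$, the map of Lemma 2.1 is
$$S_b(y)=\operatorname{Prox}_{g/(b+\lambda)}\left[\frac{by+\lambda x^k-\nabla f(y)+\nabla h(x^k)}{b+\lambda}\right].$$
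The Picard map of cDCA is $S_a$. It is a $q$-contraction, because $I-\nabla f/a$ is nonexpansive [5, Lemma 3.1].

The following informal picture guides the proofs. Where $F$ has slope about $\varepsilon$, an outer step has length about $\varepsilon/\lambda$, and a Picard step has length about $\varepsilon/L$. A cold start spends $L/\lambda$ steps covering this distance. A good prediction pays only when the path turns.

The price of a turn depends on $L_f$. If $L_f=L$ and $g=0$, an error in a direction of curvature $L$ is multiplied by $-q$ at each step, and it survives for about $L/\lambda$ steps. A larger $L_f$ damps it quickly.

### 3.2 Algorithm

Put $d^k=x^k-x^{k-1}$, with $d^k=0$ for $k\le0$, and $t_k=\max\{\|d^k\|,t\}$.

**Algorithm 3.1** (cDCA).

*Step 0.* Set $k=0$.

*Step 1.* Choose $y_0=x_0^{k+1}$. Compute $y_j=S_a(y_{j-1})$ for $j=1,\dots,m_k$, where $m_k$ is the first $j\geq1$ with
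$$\|y_j-y_{j-1}\|\le\delta t_k.\tag{3.1}$$

*Step 2.* Set $x^{k+1}=y_{m_k}$, increase $k$ by one and return to Step 1.

Let $N$ be the first $k\ge1$ for which $x^k$ is $\varepsilon$-critical. The *work* is $W=\sum_{k<N}m_k$.

**Remark 3.1.** Some safeguard is needed when $d^k$ is accidentally tiny. In [5] it is a tolerance in Step 2. We use the floor $t$ instead, and (3.1) is the test of [5] whenever $\|d^k\|\ge t$. Our lower bounds use only that the accepted iterate passes (3.1), so they also hold for any stricter test.

**Definition 3.1.** A deterministic rule for choosing $x_0^{k+1}$ is *admissible with constant $A$* if it has the following two properties.

(W1) When $g=0$, the point $x_0^{k+1}$ depends on $f,h$ only through the gradients evaluated so far by Algorithm 3.1, and $x_0^{k+1}-x^0$ lies in their span.

(W2) On every problem in $\mathcal P(L,\ell,\Delta)$,
$$\lambda\sum_{k<N}\|x_0^{k+1}-x^k\|^2\le A\Delta.$$

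The rule may know all the parameters.

**Remark 3.2.** Condition (W2) asks the predicted steps to obey the same kind of bound as the actual steps; see Lemma 3.1(ii). The cold start is admissible. So is every multi-step inertial rule
$$x_0^{k+1}=x^k+\sum_{i\ge0}\alpha_{i,k}d^{k-i},\qquad|\alpha_{i,k}|\le\bar\alpha_i,\qquad\sum_i\bar\alpha_i<\infty,$$
with $A=3(\sum_i\bar\alpha_i)^2/(1-\sigma^2)$. The coefficients may be adapted to the observed gradients.

We propose the following rule.

**Algorithm 3.2** (Velocity warm start).

*Step 0.* Set $\hat x^0=x^0$ and $v^0=0$.

*Step 1.* In outer iteration $k$, start the inner loop at $y_0=\hat x^k+v^k$.

*Step 2.* After the inner loop, compute $\hat y=S_{2a}(y_0)$ and set
$$\hat x^{k+1}=\tfrac34x^{k+1}+\tfrac14\hat y,\qquad v^{k+1}=v^k+\tfrac3{64}(y_1-y_0)+\tfrac1{32}(\hat y-y_0).$$

The rule needs one extra proximal evaluation per outer iteration and no extra gradient. It satisfies (W1) by induction.

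**Lemma 3.1.** *For any choice of initial points, the following statements hold.*

(i) *There is $w^{k+1}\in\nabla f(x^{k+1})+\partial g(x^{k+1})-\nabla h(x^k)$ with $\|w^{k+1}+\lambda d^{k+1}\|\le\sigma\lambda t_k$.*

(ii) *We have $\lambda\sum_{k=0}^Nt_k^2\le3\Delta/(1-\sigma^2)$. In particular, $N\le C\lambda\Delta/\varepsilon^2$.*

(iii) *We have $m_k\le2+\frac{2L}\lambda\log_+\frac{\|y_1-y_0\|}{\delta t_k}$. Under* (W2), *this gives $m_k\le C\frac L\lambda\log(2+L\Delta/\varepsilon^2)$ for $k<N$.*

*Proof.* (i) Write $m=m_k$. The optimality condition for $y_m$ supplies $w^{k+1}$ with
$$w^{k+1}+\lambda d^{k+1}=(aI-\nabla f)(y_{m-1})-(aI-\nabla f)(y_m).$$
The right side has norm at most $a\delta t_k=\sigma\lambda t_k$.

(ii) By convexity of $f+g$ and $h$, and by (i),
$$F(x^k)-F(x^{k+1})\ge-\langle w^{k+1},d^{k+1}\rangle\ge\frac{\|w^{k+1}\|^2+\lambda^2\|d^{k+1}\|^2}{2\lambda}-\frac{\sigma^2\lambda}2t_k^2.$$
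If $x^{k+1}$ is not $\varepsilon$-critical, then $\|w^{k+1}\|+\lambda\|d^{k+1}\|>\varepsilon$, since $\ell\le\lambda$. The numerator is then at least $\lambda^2t_{k+1}^2$. In every case it is at least $\lambda^2(t_{k+1}^2-t^2)$. Summing, we get for each finite $N'\le N$
$$(1-\sigma^2)\lambda\sum_{k=0}^{N'}t_k^2\le2\Delta+2\lambda t^2\le3\Delta.$$
The bound on $N$ follows from $t_k\ge t$.

(iii) The increments contract by the factor $q\le1-\lambda/(2L)$, which gives the first claim. The fixed point $y^*$ of $S_a$ satisfies $\|x^{k+1}-y^*\|\le\frac q{1-q}\delta t_k\le t_k$. Under (W2), therefore,
$$\|y_1-y_0\|\le2\|y_0-y^*\|\le2\big(\|y_0-x^k\|+t_{k+1}+t_k\big)\le C\sqrt{\Delta/\lambda}.$$
Now use $\delta t_k\ge\sigma\varepsilon/(2L)$ and $\varepsilon^2\le\lambda\Delta$. ∎

## 4 Complexity analysis

### 4.1 Upper bounds

We analyze Algorithm 3.2 in the range
$$200\sqrt{L\ell}\le\lambda\le L/32.\tag{4.1}$$
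Set
$$K=16a,\qquad\beta=\frac\lambda{8K},\qquad\gamma=\frac\ell{\beta\lambda}=\frac{128a\ell}{\lambda^2},\qquad\rho=\frac{L_f-L+\lambda}2.$$
Then $\lambda\le a/16$, $\beta\le1/4$ and $\gamma\le1/160$, so Lemma 2.2 applies. With $s^k=s(\hat x^k)$ and $e^k=\hat x^k-x^k$, define
$$V_k=\Gamma(\hat x^k)+\Big(\frac K2-\frac\lambda8\Big)\|v^k-s^k\|^2+\frac K2\|s^k\|^2+\frac{5\lambda}4\|e^k\|^2,$$
$$R_k=\|\hat x^{k+1}-\hat x^k-s^k\|^2+\|v^k-s^k\|^2+\|e^k\|^2+\|e^{k+1}\|^2.$$

The velocity term follows the usual analysis of accelerated methods [2, 10]. Moreau envelopes serve as potentials for weakly convex problems in [4]. Here the envelope is subtracted from $F$. This removes the steady descent from the potential, and what remains pays for the failed tests.

**Lemma 4.1.** *Under* (4.1), *Algorithm 3.2 satisfies*
$$V_{k+1}+\tfrac34\rho\delta^2t^2(m_k-2)_++\Psi(\hat x^k)+\tfrac\lambda{16}R_k\le V_k+10\gamma\lambda\|d^{k+1}\|^2.\tag{4.2}$$

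*Proof.* We drop the index $k$ and mark the index $k+1$ by a prime. Put
$$\hat d=\hat x'-\hat x,\qquad z=\hat x+s,\qquad u=y_1-y_0,\qquad\hat u=\hat y-y_0.$$
We bound $Q(\hat x')-Q(z)$ from both sides.

We have $y_0-z=v-s$, and $\|u\|\le2\|\hat u\|$ by Lemma 2.1(ii). So both $\|y_1-z\|^2$ and $\|\hat y-z\|^2$ are at least $\frac12\|v-s\|^2-4\|\hat u\|^2$. Apply Lemma 2.1(i) with $b=a$ and with $b=2a$. Since $K(v'-v)=\frac34au+\frac12a\hat u$, we get
$$\tfrac34Q(y_1)+\tfrac14Q(\hat y)-Q(z)\le-K\langle v'-v,v-s\rangle-\big(\tfrac a4-2\lambda\big)\|\hat u\|^2-\tfrac\lambda4\|v-s\|^2.$$
Moreover $\|v'-v\|\le\|\hat u\|/8$, so $(\frac a4-2\lambda)\|\hat u\|^2\ge\frac K2\|v'-v\|^2$.

Lemma 2.1(i), with the comparison point $y_{j-1}$, gives $Q(y_j)\le Q(y_{j-1})-\rho\|y_j-y_{j-1}\|^2$. The test (3.1) fails for $2\le j<m_k$. Hence
$$Q(x')\le Q(y_1)-D,\qquad D:=\rho\delta^2t^2(m_k-2)_+.$$
Strong convexity and $\hat y-x'=4e'$ give $Q(\hat x')\le\frac34Q(x')+\frac14Q(\hat y)-\frac{3\lambda}2\|e'\|^2$. Altogether,
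$$Q(\hat x')-Q(z)\le\Big(\frac K2-\frac\lambda4\Big)\|v-s\|^2-\frac K2\|v'-s\|^2-\frac34D-\frac{3\lambda}2\|e'\|^2.\tag{4.3}$$

For the other direction, convexity and smoothness of $h$ give
$$Q(\hat x')\ge F(\hat x')+\tfrac\lambda2\|\hat d+e\|^2,\qquad Q(z)\le F(z)+\tfrac{\lambda+\ell}2\|s+e\|^2.$$
Also,
$$\begin{aligned}\tfrac12\|\hat d+e\|^2-\tfrac12\|s+e\|^2-\langle s,\hat d\rangle+\|s\|^2&=\tfrac12\|\hat d-s\|^2+\langle e,\hat d-s\rangle\\&\ge\tfrac14\|\hat d-s\|^2-\|e\|^2.\end{aligned}$$
Lemma 2.2(i) therefore yields
$$Q(\hat x')-Q(z)\ge\Gamma'-\Gamma+\Psi+\tfrac\lambda4\|\hat d-s\|^2-(\lambda+\ell)\|e\|^2-2\gamma\lambda\|s\|^2-\ell\|\hat d\|^2.\tag{4.4}$$

It remains to replace $s$ by $s'$. Young's inequality gives
$$\big(K-\tfrac\lambda4\big)\|v'-s'\|^2\le K\|v'-s\|^2+\tfrac K{2\beta}\|s'-s\|^2.$$
Since $\frac1{2\beta}\le\frac1\beta-1$, Lemma 2.2(ii) implies
$$\Big(\frac K2-\frac\lambda8\Big)\|v'-s'\|^2+\frac K2\|s'\|^2\le\frac K2\|v'-s\|^2+\frac K2\|s\|^2+\frac\lambda{16}\|\hat d-s\|^2+\frac{\gamma\lambda}4\|\hat d\|^2.\tag{4.5}$$

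Combine (4.3)–(4.5), using $\ell\le\gamma\lambda/4\le\lambda/8$:
$$V'+\tfrac34D+\Psi+\tfrac\lambda8R\le V+2\gamma\lambda\|s\|^2+\tfrac{\gamma\lambda}2\|\hat d\|^2.$$
Finally, $\hat d=d^{k+1}+e'-e$, so
$$\|\hat d\|^2\le3(R+\|d^{k+1}\|^2),\qquad\|s\|^2\le4(R+\|d^{k+1}\|^2).\tag{4.6}$$
Since $10\gamma\le1/16$, inequality (4.2) follows. ∎

**Theorem 4.1.** *Let $E=\frac L\ell\log(2+L\Delta/\varepsilon^2)$. The following statements hold on $\mathcal P(L,\ell,\Delta)$, with constants depending only on $\sigma$.*

(i) *The cold start has $W\le CL\Delta/\varepsilon^2+CE$.*

(ii) *Under* (4.1), *Algorithm 3.2 is admissible with a constant $A_0(\sigma)$, and*
$$W\le C\left(\lambda+\frac{L^3\ell}{(L_f-L+\lambda)\lambda^2}\right)\frac\Delta{\varepsilon^2}+CE.$$

*Proof.* (i) For $k\ge1$, Lemma 3.1(i) provides $\tilde w\in\partial F(x^k)$ with $\|\tilde w\|\le\lambda(2t_k+t_{k-1})$. Nonexpansiveness of the proximal map gives $\|S_a(x^k)-x^k\|\le\mu\|\tilde w\|$. Hence
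$$\frac{\|y_1-y_0\|}{\delta t_k}\le\frac{3t_{k-1}^2}{\sigma t^2}.$$
By Lemma 3.1(ii), (iii) and $\log_+s\le s$, we get $\sum_{1\le k<N}m_k\le CL\Delta/\varepsilon^2$. Lemma 3.1(iii) also gives $m_0\le CE$.

(ii) We have $\Gamma(x^0)\le\Delta$ and $\frac{\beta\lambda}2\|p(x^0)-x^0\|^2\le\Delta$. Thus $V_0\le\Delta+K\|s^0\|^2\le2\Delta$. Summing (4.2) and using Lemma 3.1(ii), we obtain
$$\sum_{k<N}\big(\Psi(\hat x^k)+\lambda R_k+\lambda\|d^{k+1}\|^2\big)\le C\Delta.\tag{4.7}$$
Since $x_0^{k+1}-x^k=e^k+(v^k-s^k)+s^k$, inequalities (4.6) and (4.7) give (W2).

By the definition of $\Psi$,
$$\beta V_k\le\Psi(\hat x^k)+\lambda\|s^k\|^2+\lambda R_k.$$
So $\sum_{k<N}V_k\le C\Delta/\beta$. Let $k_0$ be the first $k<N$ with $V_k\le\gamma\Delta$, and let $k_0=N$ if there is none. Then $k_0\le C/(\beta\gamma)=C\lambda/\ell$. By Lemma 3.1(iii), the first $k_0$ inner loops cost at most $CE$.

Summing (4.2) from $k_0$ onward gives
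$$\rho\delta^2t^2\sum_{k_0\le k<N}(m_k-2)_+\le C\gamma\Delta.$$
Substitute $\delta t=\sigma\varepsilon/L_f$ and the values of $\rho$ and $\gamma$, and add $2N$. ∎

### 4.2 Lower bounds

The hard problems have $g=0$ and $x^0=0$. They combine a zero-chain in the sense of Carmon et al. [3] with a resisting oracle in the sense of Nemirovski and Yudin [9]. The chain forces the iterates along a long path. Obstacles are then placed just behind warm starts that land in unexplored territory.

Let $B\ge16$ and $\theta\in(0,1]$ be constants, to be fixed in Lemma 4.3. Let $r$ be an integer with $1\le r\le\lambda/\ell$. Put
$$\ell_0=\frac\ell B,\quad H=\frac{16\varepsilon}{\ell_0},\quad P=\Big\lfloor\frac\Delta{7\varepsilon H}\Big\rfloor,\quad J=\frac{\theta\varepsilon}\lambda,\quad\tau=\frac1{4\sqrt r},\quad\kappa=\sqrt{7/8}.$$
Assume $\varepsilon^2\le\ell\Delta/(112B)$, so that $P\ge1$.

Let $\Omega\subset[0,\infty)\times\mathbb R$ be a closed convex set containing $0$, and define
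$$\psi(y)=L\max_{w\in\Omega}\big\{\langle w,y\rangle-\tfrac12\|w\|^2\big\},\qquad y\in\mathbb R^2.$$
This function is convex and nonnegative, with $\nabla\psi=L\Pi_\Omega$. Its first partial derivative is nonnegative. Both $\psi$ and $\nabla\psi$ vanish at $(u,0)$ when $u\le0$. Define $\chi$ by $\chi(0)=0$ and
$$\chi'(s)=\tfrac{\ell_0}4\min\{(s-H/2)_+,\,H/2\}\in[0,2\varepsilon].$$

There are $P$ blocks of variables. Block $p$ consists of $z_p$ and $(\xi_{p,i},o_{p,i})$ for $1\le i\le r$. Given *walls* $b_{p,i}\ge0$, put $u_{p,i}=\tau(z_p-b_{p,i})-\kappa\xi_{p,i}$. With the constant $z_0:=H$, let
$$f=\sum_{p,i}\psi(u_{p,i},o_{p,i})+\frac{\ell_0}2\sum_{p=1}^P\operatorname{dist}^2(z_p,[0,H]),\qquad h=\sum_{p=1}^P\chi(z_{p-1}+z_p).\tag{4.8}$$

**Lemma 4.2.** *For any walls, problem* (4.8) *belongs to $\mathcal P(L,\ell,\Delta)$. Every $\varepsilon$-critical point has $z_p\ge H$ for all $p$.*

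*Proof.* The linear part of $(z_p,\xi_{p,\cdot})\mapsto u_{p,\cdot}$ has squared norm at most $r\tau^2+\kappa^2=15/16$, and $\ell_0\le L/16$. Hence the convex function $f$ has an $L$-Lipschitz gradient. The gradient of $h$ is $\ell_0$-Lipschitz.

We have $F(0)\le0$. From $\chi(s)\le2\varepsilon s_+$ we get
$$F\ge-2\varepsilon H+\sum_p\Big(\frac{\ell_0}2(z_p-H)_+^2-4\varepsilon(z_p)_+\Big)\ge-\Big(2+\frac92P\Big)\varepsilon H\ge-\Delta.$$

Suppose $p$ is the first index with $z_p<H$. Move $z_p$ at rate $1$ and each $\xi_{p,i}$ at rate $\tau/\kappa$. This direction has norm less than $2$ and leaves every $u_{p,i}$ unchanged. The derivative of $F$ along it is at most
$$-\ell_0(z_p)_--\chi'\big(H-(z_p)_-\big)\le-2\varepsilon.$$
So $\|\nabla F\|>\varepsilon$. ∎

The *visited points* are $x^0$, followed by $y_0,\dots,y_{m_k}$ for $k=0,\dots,N-1$. The *record* $\zeta_p\ge0$ is the largest value of $z_p$ visited so far. Under (W1), each visited point lies in the span of gradients at earlier ones. Induction then gives the first two of the following facts.

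(a) The blocks after $p$ vanish up to and including the first visited point with $z_p>H/2$.

(b) We have $\xi_{p,i}=o_{p,i}=0$ up to and including the first visited point with $z_p>b_{p,i}$.

(c) A Picard step raises $\zeta_p$ by at most $8\varepsilon/L$.

For (c), note that $-\partial_{z_p}f\le\ell_0(z_p)_-$, $\partial_{z_p}h\le4\varepsilon$ and $\mu\ell_0\le q$. So the new value of $z_p$ is at most
$$q(z_p)_++(1-q)z_p(x^k)+4\mu\varepsilon\le\zeta_p+8\varepsilon/L.$$

Put $\nu_k=t_k+\|x_0^{k+1}-x^k\|$. Call iteration $k$, and its warm start, *regular* if $\nu_k\le B\varepsilon/\lambda$. A regular iteration is a *collision* if, for some $(p,i)$,

- its warm start sets a new record $z_p=b_{p,i}+J<H/2$, and
- $\xi_{p,i}=o_{p,i}=0$ at both $x^k$ and $x_0^{k+1}$.

**Lemma 4.3.** *There are $B$ and $\theta$, depending only on $\sigma$ and $A$, with the following property. For every admissible rule and all $r,\Omega$ as above, the walls can be chosen so that either $W\ge cL\Delta/\varepsilon^2$, or there are at least $c\,r\ell\Delta/\varepsilon^2$ collisions.*

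*Proof.* By (a), a visited point raises at most one of the truncated records $\min\{\zeta_p,H/2\}$. If it raises one from $\zeta$ to $\zeta'$, call $(\zeta,\zeta']$ its *gain*. By Lemma 4.2, the gains in each block partition $(0,H/2]$. The blocks are covered in order. The total length of the gains is
$$\Lambda=PH/2\ge\Delta/(28\varepsilon).$$
In each block, split $(0,H/2]$ into $r$ equal half-open cells. A *trigger* is a regular warm start whose gain has length at least $J$ and contains no right endpoint of a cell. Its gain thus lies in a single cell.

Start with each $b_{p,i}$ at the right endpoint of cell $(p,i)$, and process the cells in lexicographic order. If the run on the current problem has a trigger in cell $(p,i)$, take the first one and reset $b_{p,i}$ to its $z_p$-coordinate minus $J$.

All earlier visited points have $z_p\le b_{p,i}$ for the new wall. By (b), the modified term has zero gradient at those points, both before and after the change. The rule is deterministic, so the run is unchanged up to and including this trigger. In particular, nothing changes in earlier cells. Therefore, on the final problem, the first trigger of each cell starts a collision.

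We now bound the total length of the gains of warm starts that are not triggers. Lemma 3.1(ii) and (W2) give $\lambda\sum_{k<N}\nu_k^2\le C\Delta$. The gain of warm start $k$ has length at most $\nu_k$.

- Gains shorter than $J$ total at most $NJ\le C\theta\Delta/\varepsilon$. This is at most $\Lambda/8$ for small $\theta$.
- Irregular warm starts gain at most $\sum_k\lambda\nu_k^2/(B\varepsilon)\le C\Delta/(B\varepsilon)$. This is at most $\Lambda/8$ for large $B$.
- At most $Pr$ gains contain a right endpoint. Those of regular warm starts total at most $PrB\varepsilon/\lambda\le PB\varepsilon/\ell=\Lambda/8$.

By (c), Picard steps gain at most $8\varepsilon W/L$. If this is at least $\Lambda/8$, then $W\ge cL\Delta/\varepsilon^2$. Otherwise the triggers gain at least $\Lambda/2$. They then occur in at least $Pr/2\ge c\,r\ell\Delta/\varepsilon^2$ cells. ∎

**Theorem 4.2.** *Let $\varepsilon^2\le c\,\ell\Delta$. For every admissible rule, each of the following bounds holds on some problem in $\mathcal P(L,\ell,\Delta)$ with $g=0$:*

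(i) *$W\ge c\lambda\Delta/\varepsilon^2$, and $W\ge cL\Delta/\varepsilon^2$ if the rule is the cold start;*

(ii) *$W\ge c\min\{L,\,L^3\ell/\lambda^3\}\,\Delta/\varepsilon^2$, if $L_f=L$;*

(iii) *$W\ge cL\sqrt{\ell/\lambda}\;\Delta/\varepsilon^2$, for any $L_f\in[L,2L]$.*

*Proof.* (i) Take $n=1$, $h=0$ and $x^0=0$. Let $f'=-2\varepsilon$ on $(-\infty,\Delta/(4\varepsilon)]$. After that, let $f'$ rise with slope $L$ to $0$ and stay there. The gap is $\Delta/2+2\varepsilon^2/L\le\Delta$, and $x^N>\Delta/(4\varepsilon)$.

Lemma 3.1(i) and induction give $t_k\le2\varepsilon/((1-\sigma)\lambda)$. Hence $W\ge N\ge c\lambda\Delta/\varepsilon^2$. For the cold start, $|y_j-x^k|\le2j\mu\varepsilon$. So $x^N\le4\varepsilon W/L$, which gives the second bound.

For (ii) and (iii) we use Lemma 4.3 and estimate the cost of a collision. Let $z(j),\xi(j),o(j),u(j)$ be the values at $y_j$ for the indices $(p,i)$ of the collision. Then $u(0)=\tau J$ and $\xi(0)=o(0)=0$. Writing $(\pi_1,\pi_2)=\Pi_\Omega(u(j),o(j))$, we have
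$$\xi(j+1)=q\xi(j)+\mu L\kappa\pi_1,\qquad o(j+1)=qo(j)-\mu L\pi_2.\tag{4.9}$$
Regularity gives $\delta t_k\le B\varepsilon/a$. Also, $q^j\ge7/8$ for $j\le L/(16\lambda)$.

(ii) Here $a=L/2$ and $\mu L=2q$. Choose
$$r=\left\lfloor\min\left\{\frac\lambda\ell,\Big(\frac{\theta L}{32B\lambda}\Big)^2\right\}\right\rfloor.$$
If $r=0$, then $\lambda\ge cL$ and (i) suffices. Otherwise set
$$G=\tau J/2,\qquad\Omega=\{(u,o):0\le u\le o+G\}.$$
The choice of $r$ gives $G\ge4B\varepsilon/L\ge2\delta t_k$. We claim that
$$\xi(j)=3\kappa q^jG,\qquad o(j)=(-q)^jG\qquad\text{for }1\le j\le j^*:=\frac{\theta L}{64\lambda}.\tag{4.10}$$
The case $j=1$ follows from $\Pi_\Omega(2G,0)=(3G/2,G/2)$. If (4.10) holds for some $j\le j^*$, then by (c)
$$u(j)\le2G+\frac{8\tau\varepsilon j}L-\frac{21}8q^jG\le\Big(2+\frac14-\frac{147}{64}\Big)G<0.$$
Hence $\Pi_\Omega(u(j),o(j))=(0,o(j))$, and (4.9) gives the formulas for $j+1$.

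By (4.10), $|o(j)-o(j-1)|\ge q^jG>\delta t_k$ for $1\le j\le j^*$. So each collision costs more than $j^*$ Picard steps. Lemma 4.3 now gives
$$W\ge c\min\{L,\,r\ell L/\lambda\}\,\Delta/\varepsilon^2,$$
and (ii) follows from the choice of $r$.

(iii) Choose
$$r=\lfloor\lambda/\ell\rfloor,\qquad G=\frac{4B\varepsilon}L,\qquad\Omega=[0,G]\times\{0\},\qquad j^*=\frac{\tau J}{3G}\le\frac L{16\lambda}.$$
For $j\le j^*$, fact (c) gives $z(j)\le H$. Hence $\partial_{z_p}f(y_j)\le r\tau LG$. We also have $\partial_{z_p}h\ge0$ and $0\le z(0)-z_p(x^k)\le B\varepsilon/\lambda$. Iterating the Picard map, and using $1-q^j\le j\mu\lambda$, we obtain
$$z(j)\ge z(0)-j\mu(B\varepsilon+r\tau LG),\qquad\xi(j)\le j\mu\kappa LG.$$
Since $\tau B\varepsilon\le LG/16$ and $r\tau^2+\kappa^2=15/16$, it follows that
$$u(j)\ge\tau J-j\mu LG\ge(3j^*-2j)G.$$
Thus $u(j)\ge G$, and so $\pi_1=G$, whenever $j+1\le j^*$. For these $j$, equation (4.9) gives
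$$\xi(j+1)-\xi(j)=q^j\mu\kappa LG=4\kappa q^{j+1}B\varepsilon/a>\delta t_k.$$
Each collision therefore costs more than $j^*\ge cL/(\lambda\sqrt r)$ steps. Lemma 4.3 gives
$$W\ge c\min\{L,\,\sqrt r\,\ell L/\lambda\}\,\Delta/\varepsilon^2\ge cL\sqrt{\ell/\lambda}\;\Delta/\varepsilon^2.\qquad∎$$

## 5 The best proximal parameter

Fix $\sigma\in(0,1)$ and $A\ge A_0(\sigma)$. Let $W^*(\lambda,L_f)$ be the infimum, over admissible rules with constant $A$, of the worst-case work on $\mathcal P(L,\ell,\Delta)$.

**Theorem 5.1.** *For all sufficiently small $\varepsilon$, uniformly in $\lambda\in[\ell,L]$, the following statements hold.*

(i) *The worst-case work of the cold start is $\asymp L\Delta/\varepsilon^2$.*

(ii) *With the exact Lipschitz constant,*
$$W^*(\lambda,L)\asymp\left(\lambda+\min\Big\{L,\frac{L^3\ell}{\lambda^3}\Big\}\right)\frac\Delta{\varepsilon^2}.$$
*The smallest order is $L^{3/4}\ell^{1/4}\Delta/\varepsilon^2$, attained at $\lambda=L^{3/4}\ell^{1/4}$.*

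(iii) *For fixed $\omega\in(0,1]$, with constants that also depend on $\omega$,*
$$\inf_{\lambda\in[\ell,L]}W^*(\lambda,(1+\omega)L)\asymp L^{2/3}\ell^{1/3}\frac\Delta{\varepsilon^2}.$$
*This order is attained at $\lambda=L^{2/3}\ell^{1/3}$.*

*Proof.* Take $\varepsilon$ so small that Theorem 4.2 applies and $E\le\ell\Delta/\varepsilon^2$. Then (i) follows from Theorems 4.1(i) and 4.2(i).

Put $U=L^3\ell/((L_f-L+\lambda)\lambda^2)$. Under (4.1), the better of the two rules in Theorem 4.1 gives
$$W^*(\lambda,L_f)\le C(\lambda+\min\{L,U\})\,\Delta/\varepsilon^2.\tag{5.1}$$
If (4.1) fails, then $\lambda>L/32$ or $U\ge cL$, and the cold start gives (5.1).

For $L_f=L$ we have $U=L^3\ell/\lambda^3$, and Theorem 4.2(i), (ii) matches (5.1). This proves (ii).

For $L_f=(1+\omega)L$ and $\lambda=L^{2/3}\ell^{1/3}$ we have $U\le\lambda/\omega$, which gives the upper bound in (iii). The lower bound follows from Theorem 4.2(i), (iii), because $\max\{\lambda,L\sqrt{\ell/\lambda}\}\ge L^{2/3}\ell^{1/3}$ for every $\lambda$. ∎

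**Remark 5.1.** The effect of the step size is clearest at $\lambda=L^{2/3}\ell^{1/3}$. With $L_f=L$, no admissible warm start improves on the cold start by more than a constant factor. With $L_f=2L$, the contraction coefficient is worse. Yet for large $L/\ell$, Algorithm 3.2 then saves a factor of order $(L/\ell)^{1/3}$.

## 6 Concluding remarks

We have determined, up to constants, how much an admissible warm start can accelerate cDCA, and which proximal parameter achieves this. The results are worst-case statements for smooth $h$ in unrestricted dimension. The constants have not been optimized, and Algorithm 3.2 has not been tested numerically.

Two questions remain. The lower bounds cover multi-step inertial rules of the kind used in [5], but we do not know whether such a rule attains them. The lower bounds also use (W2), so they leave open whether frequent, very distant initial points could lower the exponent $3/4$.
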